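\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[a4paper,margin=1.1in]{geometry}

\newcommand{\sX}{\mathsf{X}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\NR}{\mathcal{N}_{\mathrm{R2R}}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{A short proof of the identifiability of the minimum-trace directed acyclic graph under weakly increasing error variances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of a theorem of Chang and Kim: a Gaussian linear structural equation model whose error variances weakly increase along a causal ordering has its true graph as the unique minimum-trace directed acyclic graph. The proof sorts an arbitrary ordering into the true one by adjacent swaps. It uses only the residual variance of a simple linear regression and the inequality $\log x\le x-1$, and it obtains minimality and uniqueness from a single identity. The same computation proves their theorem on hill climbing with the random-to-random neighborhood.
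\end{abstract}

\noindent\textit{Keywords:} Adjacent transposition; Causal discovery; Directed acyclic graph; Identifiability; Partial correlation; Structural equation model.

\section{Introduction}

We study the recovery of a directed acyclic graph (DAG) from the covariance matrix of a Gaussian linear structural equation model. Every ordering of the variables yields a model that fits this matrix exactly, so a further assumption is needed to single out the true graph. Equality of the error variances is one such assumption \citep{peters2014}.

Two kinds of method exploit it. The first builds an ordering by repeatedly removing a source \citep{chen2019} or a sink \citep{ghoshal2018}, and \citet{park2020} gives conditions under which this succeeds with unequal variances. The second minimizes the total residual variance. \citet{loh2014} show that the true DAG is the unique minimizer when the variances are equal, and \citet{aragam2019} study the minimizer in general under the name minimum-trace DAG. \citet{chang2025} prove that the minimum-trace DAG is unique and correct whenever the error variances weakly increase along a causal ordering. To our knowledge, theirs is the only previous proof of this statement. It has three stages. Differential entropy and a rearranged auxiliary ordering give a majorization between vectors of log variances. Karamata's inequality then gives minimality. Finally, a separate argument with descendants and the local Markov property gives uniqueness.

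This paper replaces all three stages by one observation. Exchanging two adjacent variables transfers a nonnegative amount of log variance from the one that moves back to the one that moves forward, and if that amount is zero, the fitted model does not change. Adding up the transfers along a bubble sort gives a linear identity with arbitrary weights. One choice of weights proves minimality, and another proves uniqueness. The argument needs no majorization, entropy, determinants or analysis of paths in the graph.

\citet{chang2025} also show that, under a stronger variance condition, hill climbing with the random-to-random neighborhood has no strict local optima. A move in this neighborhood is a succession of adjacent swaps, so that result follows in a few more lines.

\section{Identifiability of the minimum-trace DAG}

\subsection{Preliminary}\label{sec:prelim}

Let $G^*$ be a DAG on $[p]=\{1,\dots,p\}$, and let $\sX=(\sX_1,\dots,\sX_p)^\T$ satisfy
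\begin{equation}\label{eq:sem}
\sX_j=\sum_{i=1}^p B^*_{ij}\sX_i+\epsilon_j,\qquad j\in[p].
\end{equation}
Here $B^*_{ij}\neq0$ exactly when $i\to j$ is an edge of $G^*$, and the errors $\epsilon_j\sim\mathrm{N}(0,\omega_j^*)$ are independent, with $\omega_j^*>0$. Write $\Omega^*=\diag(\omega_1^*,\dots,\omega_p^*)$. The covariance matrix $\Sigma^*$ of $\sX$ is positive definite.

An ordering $\sigma$ lists the nodes as $(\sigma(1),\dots,\sigma(p))$. It is causal if every edge of $G^*$ points forward in this list. We fix a causal ordering $\sigma^*$ and write $[\sigma^*]$ for the set of all causal orderings.

Given any ordering $\sigma$, regress each $\sX_j$ by least squares on the variables that precede it. Denote the residual and its variance by
\[
r_j^\sigma=\sX_j-\sum_{i=1}^p(B_\sigma)_{ij}\sX_i,\qquad \omega_j^\sigma=\Var(r_j^\sigma)>0,
\]
where $(B_\sigma)_{ij}=0$ unless $i$ precedes $j$. Put $\Omega_\sigma=\diag(\omega_1^\sigma,\dots,\omega_p^\sigma)$, and let $G_\sigma$ have the edges $i\to j$ for which $(B_\sigma)_{ij}\ne0$. The residuals are uncorrelated, so
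\[
\Sigma^*=(I-B_\sigma^\T)^{-1}\Omega_\sigma(I-B_\sigma)^{-1}.
\]
This is the modified Cholesky decomposition by which \citet{chang2025} define the pair $(B_\sigma,\Omega_\sigma)$. Since $\sX_1,\dots,\sX_p$ are linearly independent, the residuals determine $B_\sigma$.

If $\sigma$ is causal, then $\sX_j-\epsilon_j$ is a linear combination of the predecessors of $\sX_j$, and $\epsilon_j$ is uncorrelated with them, so $r_j^\sigma=\epsilon_j$. Conversely, if $B_\sigma=B^*$, then every edge of $G^*$ points forward in $\sigma$. Thus
\begin{equation}\label{eq:causal}
\sigma\in[\sigma^*]\iff B_\sigma=B^*,\qquad\text{and in that case }\Omega_\sigma=\Omega^*.
\end{equation}

\subsection{The minimum-trace criterion with weakly increasing variances}

\begin{definition}[Minimum-trace DAG]
An ordering $\sigma$ that minimizes $\tr(\Omega_\sigma)$ is called a minimum-trace permutation, and its graph $G_\sigma$ is called a minimum-trace DAG.
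\end{definition}

The following is Theorem~1 of \citet{chang2025}. Ties among the variances are allowed, and faithfulness is not assumed.

\begin{theorem}\label{thm:main}
In model~\eqref{eq:sem}, suppose that $\omega^*_{\sigma^*(1)}\le\dots\le\omega^*_{\sigma^*(p)}$. Then every ordering $\sigma$ satisfies
\[
\tr(\Omega_\sigma)\ge\tr(\Omega^*),
\]
with equality if and only if $\sigma\in[\sigma^*]$. Hence the minimum-trace permutations are exactly the causal orderings, and $G^*$ is the unique minimum-trace DAG.
\end{theorem}

\begin{proof}
Given in Appendix~\ref{app:main}.
\end{proof}

The trace itself need not decrease while $\sigma$ is sorted into $\sigma^*$. For example, let $\sX_1=\epsilon_1$, $\sX_2=\epsilon_2$ and $\sX_3=\sX_1+2\sX_2+\epsilon_3$, with unit error variances. The sorting step from $(3,2,1)$ to $(3,1,2)$ raises the trace from $6+\frac13+\frac12$ to $6+\frac56+\frac15$. The proof instead follows the weighted sum $\sum_j\omega_j^*\log\omega_j^\sigma$, which no sorting step increases, and compares it with the trace only once.

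\begin{remark}[On related arguments]
The ingredients are classical. The swap formula in Lemma~\ref{lem:swap} is the variance update for arc reversal in Gaussian networks \citep{shachter1989}. It also underlies the lattice reduction algorithm of \citet{lll1982}, whose progress is measured by a weighted product of Gram--Schmidt lengths. That sorting by the weights $c_j$ minimizes $\sum_jc_j\log\omega_j^\sigma$ is an instance of the greedy theorem of \citet{edmonds1970}, for the submodular function $S\mapsto\log\det\Sigma^*_{SS}$. The passage from linear to convex objectives is familiar in that setting \citep{fujishige1980}, and a tangent-line bound is also a standard first step toward Karamata's inequality. In causal discovery, \citet[Theorem~4.1]{dallakyan2024} state a weak majorization of the true variances by those of any other ordering under the conditions of \citet{park2020}. Such a relation contains the trace inequality, though not its equality case. We invoke none of these results. Our contribution is to use the swaps to prove Theorem~\ref{thm:main} directly, including its equality case.
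\end{remark}

\begin{remark}[On the assumptions]
The proof uses only second moments, so the errors may be any centered, uncorrelated variables with finite positive variances. Moreover, if $B$ is the coefficient matrix of a DAG whose edges point forward in $\sigma$, then $\mathbb{E}\|\sX-B^\T\sX\|^2\ge\tr(\Omega_\sigma)$, with equality only for $B=B_\sigma$. Under the hypothesis of Theorem~\ref{thm:main}, $B^*$ is therefore the unique minimizer of the squared loss over all acyclic $B$, as \citet{loh2014} show for equal variances.
\end{remark}

\section{Hill climbing over orderings}

The random-to-random neighborhood $\NR(\sigma)$ consists of the orderings obtained by removing one node from $\sigma$ and reinserting it at an earlier position. Hill climbing moves to a neighbor of smallest trace for as long as this lowers the trace. An ordering $\sigma\notin[\sigma^*]$ is a strict local optimum if $\tr(\Omega_\tau)>\tr(\Omega_\sigma)$ for every $\tau\in\NR(\sigma)$. Write $\sX_{-j}$ for the variables other than $\sX_j$. The next statement is Theorem~2 of \citet{chang2025}.

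\begin{theorem}\label{thm:hill}
In the setting of Theorem~\ref{thm:main}, suppose also that
\begin{equation}\label{eq:strong}
\omega^*_{\sigma^*(i)}\le\Var\bigl(\sX_{\sigma^*(j)}\mid\sX_{-\sigma^*(j)}\bigr)\qquad\text{whenever }i<j.
\end{equation}
Then every $\sigma\ne\sigma^*$ has a neighbor $\tau\in\NR(\sigma)$ with $\tr(\Omega_\tau)\le\tr(\Omega_\sigma)$. In particular, there is no strict local optimum.
\end{theorem}

\begin{proof}
Given in Appendix~\ref{app:hill}.
\end{proof}

The neighbor $\tau$ in our proof is the one chosen by Chang and Kim. Only the comparison of the two traces is different.

\begin{thebibliography}{99}

\bibitem[Aragam et~al.(2019)]{aragam2019}
B.~Aragam, A.~Amini and Q.~Zhou. Globally optimal score-based learning of directed acyclic graphs in high-dimensions. \emph{Advances in Neural Information Processing Systems}, 32, 2019.

\bibitem[Chang and Kim(2025)]{chang2025}
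H.~Chang and J.~Kim. Identifiability of the minimum-trace directed acyclic graph and hill climbing algorithms without strict local optima under weakly increasing error variances. arXiv:2508.05706, 2025.

\bibitem[Chen et~al.(2019)]{chen2019}
W.~Chen, M.~Drton and Y.~S. Wang. On causal discovery with an equal-variance assumption. \emph{Biometrika}, 106:973--980, 2019.

\bibitem[Dallakyan and Ni(2024)]{dallakyan2024}
A.~Dallakyan and Y.~Ni. Generalized criterion for identifiability of additive noise models using majorization. arXiv:2404.05148, 2024.

\bibitem[Edmonds(1970)]{edmonds1970}
J.~Edmonds. Submodular functions, matroids, and certain polyhedra. In \emph{Combinatorial Structures and Their Applications}, pages 69--87. Gordon and Breach, 1970.

\bibitem[Fujishige(1980)]{fujishige1980}
S.~Fujishige. Lexicographically optimal base of a polymatroid with respect to a weight vector. \emph{Mathematics of Operations Research}, 5:186--196, 1980.

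\bibitem[Ghoshal and Honorio(2018)]{ghoshal2018}
A.~Ghoshal and J.~Honorio. Learning linear structural equation models in polynomial time and sample complexity. In \emph{International Conference on Artificial Intelligence and Statistics}, pages 1466--1475, 2018.

\bibitem[Lenstra et~al.(1982)]{lll1982}
A.~K. Lenstra, H.~W. Lenstra, Jr. and L.~Lov\'asz. Factoring polynomials with rational coefficients. \emph{Mathematische Annalen}, 261:515--534, 1982.

\bibitem[Loh and B\"uhlmann(2014)]{loh2014}
P.-L. Loh and P.~B\"uhlmann. High-dimensional learning of linear causal networks via inverse covariance estimation. \emph{Journal of Machine Learning Research}, 15:3065--3105, 2014.

\bibitem[Park(2020)]{park2020}
G.~Park. Identifiability of additive noise models using conditional variances. \emph{Journal of Machine Learning Research}, 21(75):1--34, 2020.

\bibitem[Peters and B\"uhlmann(2014)]{peters2014}
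J.~Peters and P.~B\"uhlmann. Identifiability of Gaussian structural equation models with equal error variances. \emph{Biometrika}, 101:219--228, 2014.

\bibitem[Shachter and Kenley(1989)]{shachter1989}
R.~D. Shachter and C.~R. Kenley. Gaussian influence diagrams. \emph{Management Science}, 35:527--550, 1989.

\end{thebibliography}

\appendix
\section*{Appendix}

\section{Proofs}

Throughout, the nodes are labeled so that $\sigma^*=(1,\dots,p)$. Thus $\omega_1^*\le\dots\le\omega_p^*$.

\subsection{An auxiliary result}

\begin{lemma}[Adjacent swap]\label{lem:swap}
Suppose that node $j$ stands immediately before node $i$ in an ordering. Exchanging them lowers the log residual variance of $j$ by some $t\ge0$, raises that of $i$ by the same $t$, and leaves the other residuals unchanged. If $t=0$, no residual changes.
\end{lemma}

\begin{proof}
The other nodes keep their sets of predecessors. Let $u$ and $v$ be the residuals of $\sX_i$ and $\sX_j$ after regression on the variables that precede the pair, and let $\rho$ be the correlation of $u$ and $v$. We have $|\rho|<1$ because $\Sigma^*$ is positive definite. Before the swap, node $j$ has residual $v$, and node $i$ has the residual of $u$ regressed on $v$. After it, node $i$ has residual $u$, and node $j$ has the residual of $v$ regressed on $u$. Regressing either of $u,v$ on the other multiplies its variance by $1-\rho^2$, and leaves it unchanged if $\rho=0$. Take $t=-\log(1-\rho^2)$.
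\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

Sort $\sigma$ into $(1,\dots,p)$ by repeatedly exchanging a node with a smaller node that immediately follows it. Each swap removes one inversion, so the process ends. Let the $m$th swap exchange the nodes $i_m<j_m$, and let $t_m\ge0$ be its value in Lemma~\ref{lem:swap}. For any real weights $c_1,\dots,c_p$, this swap lowers the weighted sum of the log variances by $t_m(c_{j_m}-c_{i_m})$. The final variances are $\omega_1^*,\dots,\omega_p^*$ by~\eqref{eq:causal}, so
\begin{equation}\label{eq:key}
\sum_{k=1}^p c_k\log\frac{\omega_k^\sigma}{\omega_k^*}=\sum_m t_m\,(c_{j_m}-c_{i_m}).
\end{equation}
Using $x-1\ge\log x$ and then~\eqref{eq:key} with $c_k=\omega_k^*$, we get
\[
\tr(\Omega_\sigma)-\tr(\Omega^*)
=\sum_{k=1}^p\omega_k^*\Bigl(\frac{\omega_k^\sigma}{\omega_k^*}-1\Bigr)
\ge\sum_{k=1}^p\omega_k^*\log\frac{\omega_k^\sigma}{\omega_k^*}
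=\sum_m t_m\,(\omega^*_{j_m}-\omega^*_{i_m})\ge0.
\]

Suppose that the two traces are equal. Since $x-1=\log x$ only at $x=1$, we have $\omega_k^\sigma=\omega_k^*$ for all $k$. Now~\eqref{eq:key} with $c_k=k$ reads $0=\sum_m t_m(j_m-i_m)$, so every $t_m$ is zero. By Lemma~\ref{lem:swap}, no swap changed any residual. Hence $B_\sigma=B_{\sigma^*}=B^*$, so $G_\sigma=G^*$ and $\sigma\in[\sigma^*]$. Conversely, every $\sigma\in[\sigma^*]$ gives equality by~\eqref{eq:causal}. \qed

\subsection{Proof of Theorem~\ref{thm:hill}}\label{app:hill}

Let $i$ be the least index with $\sigma(i)\neq i$, and obtain $\tau\in\NR(\sigma)$ by moving node $i$ forward to position $i$. This move swaps $i$ in turn with each node $j$ of a set $J\subseteq\{i+1,\dots,p\}$. Let $t_j\ge0$ be the value of that swap in Lemma~\ref{lem:swap}.

Since $\tau$ begins with $(1,\dots,i)$, we have $\omega_i^\tau=\omega_i^*$. For $j\in J$, condition~\eqref{eq:strong} therefore gives
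\[
\omega_i^\tau\le\Var(\sX_j\mid\sX_{-j})\le\omega_j^\tau,
\]
where the last step holds because removing regressors cannot lower a residual variance. Applying $x-1\ge\log x$ and adding up the swaps as in~\eqref{eq:key}, we conclude that
\[
\tr(\Omega_\sigma)-\tr(\Omega_\tau)
\ge\sum_{k=1}^p\omega_k^\tau\log\frac{\omega_k^\sigma}{\omega_k^\tau}
=\sum_{j\in J}t_j\,(\omega_j^\tau-\omega_i^\tau)\ge0.
\]
Thus $\tau$ is the required neighbor. \qed

\end{document}
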